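\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
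\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mmP}{\boldsymbol{\Pi}}
\newcommand{\mmO}{\boldsymbol{\Omega}}
\newcommand{\me}{\epsilon}
\newcommand{\ms}{\sigma}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{A direct proof of the strong rank-revealing properties\\ of QR with pivots selected from a sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Grigori and Xue: if $\mmO$ is an $\me$-embedding of the range of $\bM$, then the pivots of a strong rank-revealing QR factorization of $\mmO\bM$ are strong rank-revealing for $\bM$. We apply the interpolation matrix of the sketch to $\bM$ itself and derive all the bounds, with the same constants, from one Pythagorean inequality. The proof uses no determinants, volumes or column interchanges. It does not use the deterministic theorem of Gu and Eisenstat, which is the special case $\mmO=\bI$. We also show that the variant stated for general matrices needs a stronger hypothesis on $\mmO$, and we prove a corrected version.
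\end{abstract}

\section{Introduction}

Column subset selection, low-rank approximation and rank estimation all call for a few columns of a matrix that account for its leading singular values. For $\bM\in\R^{m\times n}$, a choice of $k$ columns is described by a permutation matrix $\mmP$ and the partial QR factorization
\begin{equation}\label{qr}
\bM\mmP=\bQ\bR=\bQ\begin{pmatrix}\bR_{11}&\bR_{12}\\ \bO&\bR_{22}\end{pmatrix},
\end{equation}
with $\bQ$ orthogonal and $\bR_{11}$ upper triangular of order $k$. We say that \eqref{qr} is a strong rank-revealing QR factorization (strong RRQR) with parameter $f$ if, for $1\le i\le k$ and $1\le j\le n-k$,
\begin{equation}\label{strong}
1\le\frac{\ms_i(\bM)}{\ms_i(\bR_{11})},\ \frac{\ms_j(\bR_{22})}{\ms_{k+j}(\bM)}\le\sqrt{1+f^2k(n-k)},
\qquad |(\bR_{11}^{-1}\bR_{12})_{i,j}|\le f.
\end{equation}
Gu and Eisenstat \cite{GE} gave an algorithm that achieves \eqref{strong} for any prescribed $f>1$.

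Pivoting on a large matrix is expensive, so randomized methods choose $\mmP$ from a sketch $\bM^{sk}=\mmO\bM$ with fewer rows \cite{DG,HQRRP}. Suppose that $\mmO$ is an $\me$-embedding of $\range(\bM)$, that $\mmP$ is obtained by running the algorithm of \cite{GE} on the sketch, and set
\[
\kappa=\sqrt{\frac{1+\me}{1-\me}}.
\]
Combined with \cite{GE}, the results of Melnichenko et al.\ \cite[Theorems 4 and 5]{CQRRPT} bound the two ratios in \eqref{strong} by $\kappa\sqrt{1+f^2k(n-k)}$, and they bound $\bR_{11}^{-1}\bR_{12}$ in norm by a polynomial in $k$ and $n$. Grigori and Xue \cite[Theorem 4.1]{GX} proved the sharper statement that all of \eqref{strong} holds with $\kappa f$ in place of $f$.

Their proof has two stages. The first shows that $\bM\mmP$ satisfies the stopping criterion of Gu and Eisenstat with parameter $\kappa f$. The criterion is written as a ratio of determinants \cite[Lemma 3.1]{GE}, which a volume formula converts into a ratio of least squares residuals, and these residuals are compared with their sketches \cite[Lemmas 3.3, 2.1 and 3.4]{GX}. The second stage cites \cite[Theorem 3.2]{GE}, where all the singular value estimates are carried out.

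In this paper we go from the factorization of the sketch to the bounds on $\bM$ in one stage. Write $\bM\mmP=(\bA\ \ \bB)$, where $\bA$ has $k$ columns, and decompose $\bB=\bA\bT+\bE$ with the coefficients $\bT$ that are optimal \emph{for the sketch}. The ranges of $\mmO\bA$ and $\mmO\bE$ are then orthogonal, so Pythagoras' theorem gives $\|\bA\bz+\bE\by\|_2$ up to the factor $\kappa$. Each of the three upper bounds follows from this in a few lines. The stopping criterion for $\bM\mmP$ never has to be verified, and the deterministic theorem is obtained as a special case. In addition, the singular value bounds come out in terms of spectral norms computed from the sketch, whatever pivoting rule was used.

Several ingredients have a history. Reusing the interpolation matrix of a sketch is the principle of the randomized interpolative decomposition \cite{LWMRT}, where it serves to bound the approximation error. The quantity $\mu$ and the estimate \eqref{mu} below come from the proof of Gu and Eisenstat; see also \cite[Theorem 2.4]{CARRQR}. Passing from nearly optimal residuals to nearby coefficients is a standard step in sketched least squares \cite{Sarlos}. Our contribution is the direct argument that obtains the exact constants of \cite{GX} from these ingredients.

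Section \ref{sec:pre} fixes the notation and the hypotheses, and Section \ref{sec:interp} states the Pythagorean inequality. Section \ref{sec:main} proves the theorem. Section \ref{sec:general}, which is not needed for that proof, gives a counterexample to the variant for general matrices \cite[Theorem 4.3]{GX} and corrects it.

\section{Preliminaries}\label{sec:pre}

This section recalls two textbook facts about singular values and the two hypotheses of the theorem.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\be_j$ for a coordinate vector. Singular values are listed in decreasing order and are zero beyond the rank. We use their variational characterizations in the following form \cite{HJ}.
\begin{itemize}
\item (Eckart--Young) If $\rank(\bY)<i$, then $\ms_i(\bM)\le\|\bM-\bY\|$.
\item (Courant--Fischer) If $\|\bM\bw\|\ge c\|\bw\|$ on a subspace of dimension $i$, then $\ms_i(\bM)\ge c$.
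\end{itemize}
Throughout, $1\le k<n$ and $\bM\mmP=(\bA\ \ \bB)$ with $\bA\in\R^{m\times k}$. By \eqref{qr}, $\bA$ and $\bR_{11}$ have the same singular values, and
\begin{equation}\label{pyth}
\|\bA\bx+\bB\by\|^2=\|\bR_{11}\bx+\bR_{12}\by\|^2+\|\bR_{22}\by\|^2 .
\end{equation}

\subsection{Strong rank-revealing QR factorization}

Let $\bR_{11}$ be invertible. Denote by $\omega_i(\bR_{11})$ the norm of row $i$ of $\bR_{11}^{-1}$ and by $\gamma_j(\bR_{22})$ the norm of column $j$ of $\bR_{22}$, and put
\[
\rho_{i,j}(\bR)=\sqrt{(\bR_{11}^{-1}\bR_{12})_{i,j}^2+\omega_i^2(\bR_{11})\gamma_j^2(\bR_{22})},
\qquad \rho(\bR,k)=\max_{i,j}\rho_{i,j}(\bR).
\]
The algorithm of \cite{GE} terminates with $\rho(\bR,k)\le f$, whether $k$ is prescribed or determined by a tolerance. This stopping criterion, which includes the invertibility of $\bR_{11}$, is all that we use about it. Bounding spectral norms by Frobenius norms gives
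\begin{equation}\label{mu}
\mu(\bR)^2:=\|\bR_{11}^{-1}\bR_{12}\|^2+\|\bR_{11}^{-1}\|^2\|\bR_{22}\|^2
\le\sum_{i,j}\rho_{i,j}(\bR)^2\le k(n-k)\,\rho(\bR,k)^2 .
\end{equation}

\subsection{Random sketching}

Let $0\le\me<1$. A matrix $\mmO\in\R^{d\times m}$ is an \emph{$\me$-embedding} of a subspace $\mathcal V\subset\R^m$ if
\[
(1-\me)\|\bv\|^2\le\|\mmO\bv\|^2\le(1+\me)\|\bv\|^2,\qquad\bv\in\mathcal V.
\]
This is equivalent to the definition by inner products in \cite{GX}. We write $\mmO\bM\mmP=\bQ^{sk}\bR^{sk}$ for the partial QR factorization of the sketch, partitioned as in \eqref{qr}. Rescaling $\mmO$ changes neither $\rho_{i,j}(\bR^{sk})$ nor $\mu(\bR^{sk})$. We may therefore divide an $\me$-embedding by $\sqrt{1-\me}$, so that
\begin{equation}\label{embed}
\|\bv\|\le\|\mmO\bv\|\le\kappa\|\bv\|,\qquad\bv\in\mathcal V.
\end{equation}

\section{Random sketching and interpolation}\label{sec:interp}

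We take the interpolation matrix of the sketch and form its residual on the original matrix:
\[
\bT=(\bR^{sk}_{11})^{-1}\bR^{sk}_{12},\qquad \bE=\bB-\bA\bT .
\]
Thus $\bA\bx+\bB\by=\bA\bz+\bE\by$ with $\bz=\bx+\bT\by$. The embedding enters the proof only through the following inequality.

\begin{lemma}\label{lem}
If \eqref{embed} holds on $\range(\bM)$, then for all $\bz\in\R^k$ and $\by\in\R^{n-k}$,
\begin{equation}\label{key}
\|\bA\bz+\bE\by\|^2\le\|\bR^{sk}_{11}\bz\|^2+\|\bR^{sk}_{22}\by\|^2\le\kappa^2\|\bA\bz+\bE\by\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the choice of $\bT$, we have
$\mmO(\bA\ \ \bE)=\bQ^{sk}\left(\begin{smallmatrix}\bR^{sk}_{11}&\bO\\ \bO&\bR^{sk}_{22}\end{smallmatrix}\right)$.
So the middle term is $\|\mmO(\bA\bz+\bE\by)\|^2$.
\end{proof}

\section{Randomized strong rank-revealing QR}

We first prove the theorem, in which the whole range of $\bM$ is embedded. We then turn to general matrices, for which only subspaces of dimension $k+1$ are embedded.

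\subsection{Strong rank-revealing properties}\label{sec:main}

The following statement contains \cite[Theorem 4.1]{GX}.\footnote{The denominator printed there as $\ms_j(\bM)$ appears as $\ms_{j+k}(\bM)$ in equation (8) of \cite{GX}. We prove this intended form, which gives the stronger upper bound.} It is written without quotients so as to cover rank-deficient matrices.

\begin{theorem}\label{main}
Let $\mmO$ be an $\me$-embedding of $\range(\bM)$, and let $\mmP$ be any permutation matrix for which $\rho(\bR^{sk},k)\le f$. Put $\mu=\mu(\bR^{sk})$ and $q=\sqrt{1+\kappa^2\mu^2}$, so that $q\le\sqrt{1+\kappa^2f^2k(n-k)}$ by \eqref{mu}. Then $\bR_{11}$ is invertible and, for $1\le i\le k$ and $1\le j\le n-k$,
\begin{enumerate}
\item[(a)] $\ms_i(\bR_{11})\le\ms_i(\bM)\le q\,\ms_i(\bR_{11})$,
\item[(b)] $\ms_{k+j}(\bM)\le\ms_j(\bR_{22})\le q\,\ms_{k+j}(\bM)$,
\item[(c)] $|(\bR_{11}^{-1}\bR_{12})_{i,j}|\le\kappa f$.
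\end{enumerate}
\end{theorem}

\begin{proof}
Since $\mmO\bA$ has rank $k$, so does $\bA$, and $\bR_{11}$ is invertible. The left inequalities in (a) and (b) are the interlacing inequalities for deleting the last $n-k$ columns and the first $k$ rows of $\bR$, respectively. Normalize $\mmO$ as in \eqref{embed}, and set $\alpha=\|(\bR_{11}^{sk})^{-1}\|$ and $\beta=\|\bR^{sk}_{22}\|$, so that $\mu^2=\|\bT\|^2+\alpha^2\beta^2$.

\smallskip
(a) Let $\ms=\ms_i(\bA)$, and let $\bP$ be the orthogonal projector onto the span of the right singular vectors $i,\dots,k$ of $\bA$. Then $\|\bA\bP\|=\ms$, so \eqref{key} gives $\|\bR_{11}^{sk}\bP\|\le\kappa\ms$, and hence $1=\|\bP\|\le\alpha\kappa\ms$. Subtracting from $\bM\mmP$ the matrix $\bA(\bI-\bP)(\bI\ \ \bT)$, of rank $i-1$, leaves $(\bA\bP\ \ \ \bA\bP\bT+\bE)$. By Eckart--Young and \eqref{key},
\[
\ms_i(\bM)^2\le\|\bA\bP\|^2+\|\bA\bP\bT+\bE\|^2
\le\ms^2+\kappa^2\ms^2\|\bT\|^2+\beta^2\le q^2\ms^2 .
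\]

(b) Let $\ms=\ms_j(\bR_{22})$, which we may assume positive, and let $\by$ range over the span of the first $j$ right singular vectors of $\bR_{22}$. By \eqref{pyth} and \eqref{key},
\begin{equation}\label{res}
\ms\|\by\|\le\|\bR_{22}\by\|\le\|\bE\by\|\le\|\bR^{sk}_{22}\by\|,
\end{equation}
and in particular $\ms\le\beta$. For any $\bx\in\R^k$, write $\bv=\bA\bx+\bB\by=\bA\bz+\bE\by$. Since $\bx=\bz-\bT\by$, the Cauchy--Schwarz inequality and \eqref{key} give
\[
\ms\|\bx\|\le\beta\alpha\,\|\bR^{sk}_{11}\bz\|+\|\bT\|\,\|\bR^{sk}_{22}\by\|\le\mu\kappa\|\bv\| .
\]
Also $\ms\|\by\|\le\|\bR_{22}\by\|\le\|\bv\|$. Hence $\ms^2(\|\bx\|^2+\|\by\|^2)\le q^2\|\bA\bx+\bB\by\|^2$ on a subspace of dimension $k+j$, and Courant--Fischer gives $\ms\le q\,\ms_{k+j}(\bM)$.

\smallskip
(c) Let $\omega=\omega_i(\bR_{11}^{sk})$, $\gamma=\gamma_j(\bR_{22}^{sk})$ and $\bz=(\bT-\bR_{11}^{-1}\bR_{12})\be_j$. By \eqref{pyth}, $\br=\bA\bz+\bE\be_j$ is the shortest vector in $\bB\be_j+\range(\bA)$, so $\|\br\|\le\|\bE\be_j\|\le\gamma$. Now \eqref{key} gives $\|\bR^{sk}_{11}\bz\|^2+\gamma^2\le\kappa^2\gamma^2$. Since $|z_i|\le\omega\|\bR^{sk}_{11}\bz\|$, the Cauchy--Schwarz inequality yields
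\[
|(\bR_{11}^{-1}\bR_{12})_{i,j}|\le|\bT_{i,j}|+\sqrt{\kappa^2-1}\;\omega\gamma
\le\kappa\sqrt{\bT_{i,j}^2+\omega^2\gamma^2}\le\kappa f.\qedhere
\]
\end{proof}

The theorem is deterministic, so $k$ and $\mmP$ may depend on $\mmO$. In particular, it covers the case in which $k$ is determined by a tolerance $\tau$ on the column norms of $\bR_{22}^{sk}$. The last two inequalities of \eqref{res} hold for every $\by$, and undoing the normalization gives the bound $\gamma_j(\bR_{22})\le\tau/\sqrt{1-\me}$ of \cite{GX} for that case. Taking $\mmO=\bI$ and $\me=0$ recovers \cite[Theorem 3.2]{GE}.

\begin{remark}
For $\me>0$, the constant in (c) can be lowered by an argument of Wielandt type (see \cite[Section 7.4]{HJ}). Since $\br\perp\bA\bz$, the vectors $\me\br+\bA\bz$ and $\me\br-\bA\bz$ have the same norm. With $a=\|\bR_{11}^{sk}\bz\|$, applying \eqref{key} to both gives
\[
(1+\me)^2a^2+\me^2\gamma^2\le\kappa^2\big((1-\me)^2a^2+\me^2\gamma^2\big),
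\quad\text{that is,}\quad a^2\le\frac{\me^2\gamma^2}{1-\me^2}.
\]
The last line of the proof then gives $|(\bR_{11}^{-1}\bR_{12})_{i,j}|\le t:=f/\sqrt{1-\me^2}$, which equals $\kappa f/(1+\me)$. Equality holds for $k=1$, $\mmP=\bI$,
$\bM=\left(\begin{smallmatrix}1&t\\0&-\me t\end{smallmatrix}\right)$ and
$\mmO^T\mmO=\left(\begin{smallmatrix}1&\me\\ \me&1\end{smallmatrix}\right)$,
where the sketched columns have norms $1$ and $f$, so that $\rho(\bR^{sk},1)=f$.
\end{remark}

\subsection{General matrices}\label{sec:general}

A random matrix is an $(\me,\delta,r)$ oblivious subspace embedding (OSE) if, for each fixed subspace of dimension at most $r$, it is an $\me$-embedding of that subspace with probability at least $1-\delta$. A Gaussian matrix with independent $N(0,1/d)$ entries has this property with $d=O(\me^{-2}(r+\log(1/\delta)))$ rows, for every $m$ \cite{Woodruff}.

Theorem 4.3 of \cite{GX} asserts that, with an $(\me,\delta,k+1)$-OSE, \eqref{strong} holds with parameter $\kappa f$ with probability at least $1-\delta$. Its proof applies the OSE property to a subspace that contains the selected columns. This subspace depends on $\mmO$, and the assertion fails already for $k=1$, where it allows a Gaussian sketch with $d$ independent of $m$ and $n$.

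\begin{prop}\label{counter}
Fix $d\ge2$, $0<\me<1$ and $f>1$, and let $k=1$. There are matrices $\bM\in\R^{2N\times2N}$ with the following property. For Gaussian $\mmO\in\R^{d\times 2N}$, with probability tending to $1$ as $N\to\infty$, every $\mmP$ with $\rho(\bR^{sk},1)\le f$ violates all three upper bounds in \eqref{strong} with parameter $\kappa f$.
\end{prop}

\begin{proof}
Let $L=3\kappa f$. The columns of $\bM$ are the $N$ vectors $\be_1+\be_\ell$, $2\le\ell\le N+1$, and $N$ copies of $L\be_1$. For $k=1$, the condition $\rho(\bR^{sk},1)\le f$ says that no sketched column is more than $f$ times as long as the sketched pivot. Conditionally on $\mmO\be_1$, the norms $\|\mmO(\be_1+\be_\ell)\|$ are independent and identically distributed, with unbounded support. So, with probability tending to $1$, one of them exceeds $fL\|\mmO\be_1\|$. The pivot must then be of the form $\be_1+\be_\ell$, and $\ms_1(\bR_{11})=\sqrt2$.

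The copies of $L\be_1$ give entries $L/2>\kappa f$ in $\bR_{11}^{-1}\bR_{12}$, and $N$ equal columns of norm $L/\sqrt2$ in $\bR_{22}$. Moreover, $\ms_1(\bM)\ge L\sqrt N$. Finally $0<\ms_2(\bM)\le1$, because $\bM$ has rank $N+1$ and deleting its first row leaves a matrix of norm $1$. For $i=j=1$, both ratios in \eqref{strong} are therefore at least $L\sqrt{N/2}>\sqrt{1+\kappa^2f^2(2N-1)}$.
\end{proof}

The assertion becomes true once the failure probability accounts for all possible selections. Here we do use the observation of \cite{GX} that $\rho_{i,j}$ is a ratio of least squares residuals. It can be read from \eqref{pyth} without determinants.

\begin{corollary}
Let $k<\min(m,n)$, and let $\mmO$ be an $\big(\me,\delta/\binom{n}{k+1},k+1\big)$-OSE. With probability at least $1-\delta$, every $\mmP$ with $\rho(\bR^{sk},k)\le f$ satisfies (a)--(c) with $q=\sqrt{1+\kappa^2f^2k(n-k)}$. For Gaussian $\mmO$, $d=O(\me^{-2}(k\log n+\log(1/\delta)))$ rows suffice.
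\end{corollary}

\begin{proof}
By a union bound, with probability at least $1-\delta$ the normalized $\mmO$ satisfies \eqref{embed} on the span of every set of $k+1$ columns of $\bM$. As before, $\bR_{11}$ is invertible. The Cauchy--Schwarz inequality, with its equality case, gives $\min_{z_i=c}\|\bR_{11}\bz\|=|c|/\omega_i(\bR_{11})$. Hence, by \eqref{pyth},
\[
\min_{x_i=1}\|\bA\bx\|=\frac{1}{\omega_i(\bR_{11})},
\qquad
\min_{x_i=0}\|\bA\bx+\bB\be_j\|=\frac{\rho_{i,j}(\bR)}{\omega_i(\bR_{11})}.
\]
The same formulas hold for the sketch, and sketching multiplies each minimum by a factor in $[1,\kappa]$. Thus $\rho(\bR,k)\le\kappa f$. Apply Theorem \ref{main} with the identity as the embedding, distortion $0$ and parameter $\kappa f$.
\end{proof}

\section{Conclusions}

The interpolation matrix of the sketch splits $\bM$ into two blocks whose sketches are orthogonal. The resulting inequality \eqref{key} gives the theorem of Grigori and Xue with its original constants, and the theorem of Gu and Eisenstat with it. It also gives the optimal bound $f/\sqrt{1-\me^2}$ on the interpolation coefficients. For general matrices, a Gaussian sketch whose size depends only on $k$, $\me$ and $\delta$ does not ensure \eqref{strong} with parameter $\kappa f$, but an additional factor of $\log n$ does.

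\end{document}
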